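# Monotone Aggregation Beyond Gradients: Reweighting Survives, Robustness Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of the current gradients preserves the monotonicity of convex learning only if it is positively affine. Learning algorithms, however, also use loss values, curvature and evaluations at other points. We ask whether this information removes the obstruction. We first classify all monotonicity-preserving rules that inspect the losses near the current iterate, with no regularity assumption. They are exactly the reweightings of gradients by a monotone operator of the parameter and the loss values. This family contains distributionally robust reweighting, but no data-dependent rule of bounded influence. We then drop every restriction on the rule. For any number of workers, we construct smooth convex losses in the plane for which *no* monotone vector field meets the standard robustness criteria, even against one faulty worker. Finally, we determine how strong convexity relaxes this impossibility. With $f$ faulty workers among $n$, the best resilience coefficient of a monotone field is $\Theta(\frac fn\sqrt{L/\mu})$ on high-dimensional, ill-conditioned problems.

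## 1. Introduction

Many learning algorithms combine convex losses $\ell=(\ell_1,\dots,\ell_n)$ on $\mathbb R^d$ into a vector field $M$ and iterate

$$\theta_{t+1}=\theta_t-\gamma M(\theta_t).\tag{1}$$

The usual proofs of last-iterate convergence and algorithmic stability require $M$ to be *monotone*:

$$\langle M(\theta')-M(\theta),\theta'-\theta\rangle\ge0\qquad\text{for all }\theta,\theta'.\tag{2}$$

Boudou et al. (2026) studied fields of the form $M(\theta)=F(\nabla\ell_1(\theta),\dots,\nabla\ell_n(\theta))$. For $d\ge2$, they proved that (2) holds for all convex losses exactly when $F$ is a nonnegative linear combination plus a constant. They left update rules of other forms to future work.

Such rules are common. Fairness methods read loss values, second-order methods read Hessians, and proximal methods evaluate the losses away from $\theta$. It is therefore unclear whether monotonicity conflicts with the *goals* of non-affine aggregation, or only with the limited information given to $F$.

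To separate the two, we call a *rule* any map $\Phi$ that assigns a field $\Phi[\ell]$ to the losses. A rule is *monotone* if all its fields are. It is *local* if $\Phi[\ell](\theta)=\Phi[\ell'](\theta)$ whenever $\ell$ and $\ell'$ agree on a neighborhood of $\theta$.

**Main results.** We classify the monotone local rules, and we rule out robustness for all monotone rules.

> **Theorem 1 (informal).** *A local rule is monotone exactly when it reweights the gradients by a monotone operator of the parameter and the loss values.*
>
> **Theorems 6 and 10 (informal).** *Some convex problems admit no field that is both monotone and robust. Under strong convexity such fields exist, and their worst-case error grows as the square root of the condition number.*

The second statement reverses the quantifiers of the earlier impossibility. Instead of a bad instance for each rule, one instance defeats every rule, including rules that know the losses entirely.

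**Consequence I: Loss values help, higher derivatives do not (cf. Section 4.1).** A monotone local rule that ignores loss values has constant weights, whatever derivatives it uses. A symmetric one can favor workers with larger losses, but never workers with smaller losses.

**Consequence II: Robust updates expand distances (cf. Section 4.2).** On suitable convex problems, every robust field expands some pair of points by an explicit factor, for every step size.

**Consequence III: Sharp limits under strong convexity (cf. Section 5).** Non-local aggregation restores monotonicity at every finite condition number, at a price that we determine. If order-optimal robustness is required, it cannot extend the range covered by the trimmed mean by more than a constant factor.

## 2. Monotone Local Rules Are Loss Reweightings

Fix $\nu\in\{1,2,\dots,\infty\}$. Let $\mathcal C$ be the set of convex $C^\nu$ functions on $\mathbb R^d$ with Lipschitz gradient, where the Lipschitz constant may depend on the function. Rules in this section are defined on $\mathcal C^n$, and need not be continuous or measurable. We write $\ell(\theta)\in\mathbb R^n$ for the vector of loss values. A set-valued operator $A$ is monotone if $\langle b'-b,z'-z\rangle\ge0$ whenever $b\in A(z)$ and $b'\in A(z')$.

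**Theorem 1.** *Let $d\ge2$. A local rule $\Phi$ is monotone if and only if there is a monotone set-valued operator $A$ on $\mathbb R^d\times\mathbb R^n$, with values in $\mathbb R^d\times\mathbb R^n_+$, such that for all $\ell$ and $\theta$,*

$$\Phi[\ell](\theta)=a+\sum_{i=1}^n w_i\nabla\ell_i(\theta)\qquad\text{for some }(a,w)\in A(\theta,\ell(\theta)).\tag{3}$$

We use two lemmas, proved in Appendix B. The second is a variant of the rigidity argument of Boudou et al. (2026), with strict inequalities in its hypothesis.

**Lemma 2.** *Let $\varphi,\psi\in\mathcal C$ satisfy*

$$\langle\nabla\varphi(\theta),\theta'-\theta\rangle<\psi(\theta')-\varphi(\theta)<\langle\nabla\psi(\theta'),\theta'-\theta\rangle.$$

*Then some function in $\mathcal C$ equals $\varphi$ near $\theta$ and equals $\psi$ near $\theta'$.*

**Lemma 3.** *Let $d\ge2$ and $F:(\mathbb R^d)^n\to\mathbb R^d$. Suppose that $\langle F(g')-F(g),\delta\rangle\ge0$ whenever $\langle g_i'-g_i,\delta\rangle>0$ for all $i$. Then $F(g)=a+\sum_iw_ig_i$ for some $a\in\mathbb R^d$ and $w\in\mathbb R^n_+$.*

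**Proof of Theorem 1.** Suppose (3) holds, with $(a,w)$ at $\theta$ and $(a',w')$ at $\theta'$. Convexity and nonnegativity of the weights give

$$\langle\Phi[\ell](\theta')-\Phi[\ell](\theta),\theta'-\theta\rangle\ge\langle a'-a,\theta'-\theta\rangle+\langle w'-w,\ell(\theta')-\ell(\theta)\rangle\ge0.$$

For the converse, Steps 1 and 2 compare outputs on different problems and bound them. Step 3 extracts an affine rule at each point. Steps 4 and 5 assemble these rules into $A$.

**Step 1.** Write $z=(\theta,u)\in\mathbb R^d\times\mathbb R^n$. Call $(z,g,p)$ *realized* if some $\ell\in\mathcal C^n$ has $\ell(\theta)=u$, gradients $\nabla\ell_i(\theta)=g_i$, and output $\Phi[\ell](\theta)=p$. Suppose two realized triples satisfy

$$\langle g_i,\theta'-\theta\rangle<u_i'-u_i<\langle g_i',\theta'-\theta\rangle\qquad\text{for all }i.\tag{4}$$

By Lemma 2 and locality, a single problem realizes both. Hence

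$$\langle p'-p,\theta'-\theta\rangle\ge0.\tag{5}$$

Let $F(z,g)$ denote the output at $\theta$ for the affine losses $x\mapsto u_i+\langle g_i,x-\theta\rangle$.

**Step 2.** Fix $z_0=(\theta_0,u_0)$ and $R>0$. We claim that $p$ is uniformly bounded over realized triples with $z$ near $z_0$ and $\max_i\|g_i\|\le R$.

For each signed coordinate vector $e$, take $z'=(\theta_0+e,\,u_0+(R+1)\mathbf 1)$ and $g_i'=(R+2)e$. Condition (4) holds for all $z$ near $z_0$, uniformly in $g$. Applying (5) with $p'=F(z',g')$ gives $\langle p,\theta_0+e-\theta\rangle\le B$ for a constant $B$. Choose $e$ with $\langle p,e\rangle\ge\|p\|/\sqrt d$. If $\|\theta-\theta_0\|\le1/(2\sqrt d)$, we obtain $\|p\|\le2\sqrt dB$.

**Step 3.** Define the nonempty compact convex sets

$$K(z,g)=\bigcap_{r>0}\overline{\operatorname{conv}}\,\{F(y,g):\|y-z\|<r\}.$$

We claim that for each $z$ there is $A_0(z)=(a(z),w(z))$, with $w(z)\ge0$, such that

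$$a(z)+\sum_iw_i(z)g_i\in K(z,g)\qquad\text{for all }g.\tag{6}$$

It suffices to find an element of $\prod_gK(z,g)$ that satisfies the hypothesis of Lemma 3. This product is compact, and each required inequality is a closed condition. We therefore only need to treat finitely many triples $(g^j,g'^j,\delta^j)$, $j\le J$, with $\langle g_i'^j-g_i^j,\delta^j\rangle>0$ for all $i$.

Set $\zeta_j=\big(\delta^j,(\tfrac12\langle g_i^j+g_i'^j,\delta^j\rangle)_i\big)$. For every $y$ and $t>0$, Step 1 gives

$$\langle F(y+t\zeta_j,g'^j)-F(y,g^j),\delta^j\rangle\ge0.\tag{7}$$

Consider the finite averages

$$F_m(g)=m^{-J}\sum_{k\in\{0,\dots,m-1\}^J}F\Big(z+m^{-2}\sum_jk_j\zeta_j,\ g\Big).$$

Shifting $k_j$ by one replaces a fraction $1/m$ of the terms, which are bounded by Step 2. Averaging (7) with $t=m^{-2}$ thus gives

$$\langle F_m(g'^j)-F_m(g^j),\delta^j\rangle\ge-O(1/m).$$

Along a subsequence, the finitely many vectors involved converge. The averaging points tend to $z$, so the limits lie in the corresponding sets $K(z,\cdot)$. They satisfy all $J$ inequalities, which proves (6). By (6) and Step 2, $A_0$ is locally bounded.

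**Step 4.** Call $(z,g,p)$ *attainable* if it is realized or if $p\in K(z,g)$. Condition (4) implies (5) for attainable triples too. Indeed, (4) survives moving $z$ and $z'$ by a small distance $r$. By Step 2, the values of $F$ at the moved points satisfy (5) up to $O(r)$, a realized triple being left in place. We then take closed convex hulls and let $r\to0$.

Let $(z,g,p)$ be attainable. Let $z'$ satisfy $\theta'\ne\theta$ and $u_i'-u_i>\langle g_i,\theta'-\theta\rangle$ for all $i$. Apply (5) with $p'=a(z')+\sum_iw_i(z')g_i'$, and let $\langle g_i',\theta'-\theta\rangle$ decrease to $u_i'-u_i$. This yields

$$\langle p,\theta'-\theta\rangle\le\langle A_0(z'),z'-z\rangle.\tag{8}$$

Now take $p$ from (6), and let $\langle g_i,\theta'-\theta\rangle$ increase to $u_i'-u_i$. We get $\langle A_0(z')-A_0(z),z'-z\rangle\ge0$ whenever $\theta'\ne\theta$.

If $\theta'=\theta$, approach $(z+z')/2$ by points whose first component differs from $\theta$. Let $b$ be a cluster value of $A_0$ along them. Both $\langle A_0(z')-b,z'-z\rangle$ and $\langle b-A_0(z),z'-z\rangle$ are nonnegative. Adding them shows that $A_0$ is monotone.

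**Step 5.** Put

$$A(z)=\bigcap_{r>0}\overline{\operatorname{conv}}\,\{A_0(y):\|y-z\|<r\}.$$

This operator is locally bounded, has compact convex values, and has nonnegative weights. It is monotone by the limiting argument of Step 4.

Let $(z,g,p)$ be realized and let $\delta\ne0$. Use (8) with $z'=z+t\big(\delta,(\langle g_i,\delta\rangle+t)_i\big)$, divide by $t$, and let $t\downarrow0$. A cluster value $(a,w)\in A(z)$ of $A_0(z')$ satisfies

$$\langle p,\delta\rangle\le\Big\langle a+\sum_iw_ig_i,\delta\Big\rangle.$$

So no direction separates $p$ from the compact convex set $\{a+\sum_iw_ig_i:(a,w)\in A(z)\}$. Hence $p$ belongs to it, which is (3). ∎

**Remark 4.** The operator $A$ is single-valued almost everywhere (Appendix A). Information beyond values and gradients can therefore only break ties on a null set. Ties do occur: any local selection from the convex hull of the gradients of the currently largest losses is monotone.

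## 3. Some Convex Problems Admit No Monotone Robust Field

We now allow arbitrary fields. Let $1\le f<n/2$ and $N=\lceil n/f\rceil$, so that $3\le N\le\frac{3n}{2f}$. For a set $S$ of $n-f$ workers, let $\bar g_S(\theta)$ and $D_S(\theta)$ be the mean and the diameter of their gradients. Let $\sigma_S^2(\theta)$ be the mean squared distance of these gradients to $\bar g_S(\theta)$.

**Definition 5.** A field $M$ is *$(f,\lambda)$-resilient* for $\ell$ if $\|M(\theta)-\bar g_S(\theta)\|\le\lambda D_S(\theta)$ for all $\theta$ and $S$. It is *$(f,\kappa)$-robust* if $\|M(\theta)-\bar g_S(\theta)\|^2\le\kappa\sigma_S^2(\theta)$ for all $\theta$ and $S$.

These are the criteria of Farhadkhani et al. (2022) and Allouah et al. (2023), imposed on the output alone. Since $\sigma_S\le D_S$, robustness implies resilience with $\lambda=\sqrt\kappa$. Both force $M$ to equal the common gradient wherever $n-f$ workers agree.

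**Theorem 6.** *Let $0<\mu<L$ and $\chi=L/\mu$. There exist $\mu$-strongly convex, $L$-smooth losses that admit*

1. *no monotone $(f,\lambda)$-resilient field, if $d\ge2$ and $\sqrt\chi\ge43N^2(\lambda+1)$;*
2. *no monotone $(f,\lambda)$-resilient field, if $d\ge N$ and $\sqrt\chi\ge16N(\lambda+1)$;*
3. *no monotone $(f,\kappa)$-robust field, if $d\ge N$, $\kappa\ge\frac f{n-f}$ and $\chi\ge10^4\kappa(n/f)^2$.*

**Proof of (1).** We sum (2) along a thin zigzag. Each worker keeps this sum positive through one exceptional gradient. The exceptions occur at different vertices, so a resilient field must discard all of them.

**Step 1.** Split the workers into $N$ groups of size at most $f$. Work in the first two coordinates, and set

$$\eta=\frac1{4(N+1)},\qquad h=\frac1{8N(\lambda+1)},\qquad x_k=(k,(-1)^kh),\quad0\le k\le N+1.$$

For group $j\in\{1,\dots,N\}$, prescribe at $x_k$ the value and gradient

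$$v_k=k^2-|k-j|,\qquad p_k=\Big(2k-\operatorname{sgn}(k-j),\ \frac{(-1)^k}{2h}\big(\eta-1+\mathbf 1_{k=j}\big)\Big),\tag{9}$$

where $\operatorname{sgn}(0)=0$.

**Step 2.** We check that a smooth convex function fits these data. Let $m=|l-k|\ge1$ and $E=|l-j|-\operatorname{sgn}(k-j)(l-j)$. Direct substitution gives

$$v_l-v_k-\langle p_k,x_l-x_k\rangle=m^2-E+(\eta-1+\mathbf 1_{k=j})\,\mathbf 1_{m\text{ odd}}.$$

If $m=1$, then $E=\mathbf 1_{k=j}$ and this gap equals $\eta$. If $m\ge2$, then $E\le2(m-1)$ and the gap is at least $(m-1)^2$. In both cases it is at least $\eta m^2$.

Moreover, $\|p_k-p_l\|^2\le4m^2+h^{-2}\le2m^2/h^2$. By the interpolation theorem in Appendix A, a convex function $\varphi_j$ with smoothness constant $1/(\eta h^2)$ fits (9). Give group $j$ the loss $\varphi_j+\frac\eta2\|\theta\|^2$. Its condition number is at most

$$1+(\eta h)^{-2}\le\big(43N^2(\lambda+1)\big)^2\le\chi.$$

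A common rescaling gives the stated $\mu$ and $L$, and does not affect the rest of the argument.

**Step 3.** Let $M$ be resilient. Write the first two coordinates of $M(x_k)-\eta x_k$ as $\big(t_k,(-1)^kq_k/(2h)\big)$. All workers agree at the endpoints, so

$$t_0=1,\qquad t_{N+1}=2N+1,\qquad q_0=q_{N+1}=\eta-1.$$

At an interior vertex $x_k$, choose $S$ disjoint from group $k$. Its gradients have a common second coordinate and diameter at most $2$. Therefore $q_k\le\eta-1+4h\lambda$. It follows that

$$\begin{aligned}\sum_{k=0}^N\langle M(x_{k+1})-M(x_k),x_{k+1}-x_k\rangle&=t_{N+1}-t_0+\sum_{k=0}^N(q_k+q_{k+1})+\eta(N+1)(1+4h^2)\\&\le-2+2(N+1)\eta+8Nh\lambda+\tfrac12<0.\end{aligned}\tag{10}$$

So (2) fails on some edge. ∎

**Proof of (2) and (3).** We use ridge-regularized squared hinge losses. Let $2\le k\le d$ and $0<\varepsilon\le1$. Take a unit vector $e$ and unit vectors $s_1,\dots,s_k\perp e$ forming a regular simplex. Thus $\sum_js_j=0$, and $\langle s_i,s_j\rangle=-1/(k-1)$ for $i\ne j$.

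Choose $k$ disjoint groups of at most $f$ workers. With $\Lambda=(L-\mu)/2$, give group $j$ the loss

$$\frac\mu2\|\theta\|^2+\frac\Lambda2\big(1+\langle e+\varepsilon s_j,\theta\rangle\big)_+^2.$$

Give any remaining workers the loss $\frac\mu2\|\theta\|^2$. At $x_j=e+\frac{2(k-1)}\varepsilon s_j$, every worker outside group $j$ has gradient $\mu x_j$. A resilient field therefore has $M(x_j)=\mu x_j$. If it is also monotone, averaging (2) over the pairs $(0,x_j)$ gives

$$\langle M(0),e\rangle\le\mu\big(1+4(k-1)^2/\varepsilon^2\big).\tag{11}$$

For (2), put all workers in $k=N$ groups and take $\varepsilon=\frac1{4(\lambda+1)}$. At $0$, all gradients have $e$-component $\Lambda$, and their diameter is at most $2\varepsilon\Lambda$. Hence $\langle M(0),e\rangle\ge\Lambda/2$. Then (11) gives $\chi\le5+256(N-1)^2(\lambda+1)^2$, contrary to the hypothesis.

For (3), the case $\kappa>1/9$ follows from (2), since then $\big(16N(\sqrt\kappa+1)\big)^2\le9216\,\kappa(n/f)^2$. Otherwise, take $\varepsilon=1$ and $k=\lceil8\kappa(n-f)/f\rceil$ groups of exactly $f$ workers. We have

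$$8\le k\le9\kappa(n-f)/f\le(n-f)/f,$$

so some $S$ contains all the groups. Put $\beta=kf/(n-f)\ge8\kappa$. Then $\bar g_S(0)=\beta\Lambda e$ and $\sigma_S^2(0)\le2\beta\Lambda^2$, so robustness gives $\langle M(0),e\rangle\ge\beta\Lambda/2$. Now (11) gives $\chi\le1+16k^2/\beta\le1+144\kappa(n/f)^2$, again a contradiction. ∎

Placing ever thinner zigzags side by side removes the dependence on $\lambda$. The proof is deferred to Appendix C.

**Corollary 7.** *For all $d\ge2$ and $1\le f<n/2$, there exist $n$ convex losses with Lipschitz gradients that admit no monotone $(f,\lambda)$-resilient field for any finite $\lambda$.*

## 4. What the Two Theorems Imply for Learning

### 4.1 Curvature, fairness and clipping

**Corollary 8.** *Let $d\ge2$, and let $\Phi$ be a monotone local rule.*

1. *If adding constants to the losses leaves $\Phi$ unchanged, then $w$ in (3) can be taken constant. If $\Phi$ also commutes with translations of $\theta$, so can $a$.*
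2. *If $\Phi$ is invariant under permutations of the workers, then $A$ can be chosen so that $(w_i-w_j)(\ell_i(\theta)-\ell_j(\theta))\ge0$ for all $i,j$.*
3. *Suppose that, for every $i$, $\theta$ and choice of the other losses, $\Phi[\ell](\theta)$ stays bounded as $\ell_i$ ranges over $\mathcal C$. Then $\Phi[\ell](\theta)$ is independent of $\ell$ for almost every $\theta$.*

**Proof.** (1) The sets $K(z,g)$ do not depend on $u$, so we may choose $A_0$ independent of $u$. Then $\langle a'-a,\theta'-\theta\rangle+\langle w'-w,u'-u\rangle\ge0$ for arbitrary $u'-u$, which forces $w'=w$. Under the second assumption, $K$ does not depend on $z$ at all, and we choose $A_0$ constant.

(2) The sets $K$ are convex, so averaging $A_0$ over permutations preserves (6). This makes $A$ permutation-equivariant. Apply monotonicity to $z$ and the point obtained by exchanging $u_i$ and $u_j$.

(3) Wherever $A$ is single-valued, letting $g_i$ grow in (3) shows that $w=0$. Such points are dense. For any $(a,w)\in A(z)$, approach $z+(0,\mathbf 1)$ through them. Monotonicity and local boundedness give $\sum_iw_i\le0$, so $w=0$ everywhere. The operator $\theta\mapsto\{a:(a,0)\in A(\theta,u)\text{ for some }u\}$ is then monotone, hence single-valued almost everywhere. ∎

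Part (1) recovers the affine characterization of Boudou et al. (2026), and extends it to rules that use derivatives of any order.

Fairness reweighting lies on the permitted side. Taking $A(\theta,u)=\{0\}\times\partial\phi(u)$, with $\phi$ convex and nondecreasing, covers worst-group learning (Mohri et al., 2019), distributionally robust learning (Hashimoto et al., 2018) and positively tilted risk (Li et al., 2021). Part (2) excludes negative tilting and the trimming of large losses.

Part (3) excludes every local form of clipping. Locality matters here. For losses bounded below, the classical envelopes $\inf_y\{\ell_i(y)+C\|\theta-y\|\}$ are convex and $C$-Lipschitz (Bauschke and Combettes, 2011, Chapter 12). Averaging their gradients is monotone and has bounded influence.

### 4.2 Unavoidable expansion

**Corollary 9.** *Let $d\ge N$ and $\rho=L/(16N(\lambda+1))^2$. There exist convex $L$-smooth losses such that every $(f,\lambda)$-resilient field has points $\theta\ne\theta'$ with*

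$$\langle M(\theta')-M(\theta),\theta'-\theta\rangle<-\rho\|\theta'-\theta\|^2.$$

*For every $\gamma>0$, update (1) multiplies their distance by more than $1+\gamma\rho$.*

**Proof.** Apply Theorem 6(2) with constants $\rho$ and $L+\rho$, and subtract $\frac\rho2\|\theta\|^2$ from each loss. If $M$ is resilient for the new losses, then $M+\rho\,\mathrm{Id}$ is resilient for the old ones, so it is not monotone. For the last claim, project the difference of the updates onto $\theta'-\theta$. ∎

The result does not depend on how $M$ is computed, so memory and extra queries do not help. Neither does randomization. If Definition 5 holds in expectation, Jensen's inequality makes the expected field resilient.

## 5. Recovering Monotonicity Under Strong Convexity—A Positive Result

The square root in Theorem 6 is the correct order. The construction below absorbs the errors of a robust mean into extra Hilbert space coordinates, and then removes those coordinates by Lipschitz extension.

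**Theorem 10.** *Let $f<n/2$, let $d$ be arbitrary, and let the losses be $\mu$-strongly convex and $L$-smooth. There is an $(f,\lambda)$-resilient field $M$, with*

$$\lambda=\big(2+\sqrt{2\chi}\big)\frac f{n-f},$$

*that is $\frac\mu2$-strongly monotone and $\frac1{L+\mu}$-co-coercive. For $0<\gamma\le1/L$, update (1) is a $(1-\gamma\mu/2)$-contraction. The same conclusions hold for some $(f,\kappa)$-robust field with $\kappa=(2+\sqrt{2\chi})^2\frac f{n-2f}$.*

**Proof.** Put $c=\frac{L+\mu}2$, $r=\frac{L-\mu}2$ and $b=\frac f{n-f}$. Each map $\nabla\ell_i-c\,\mathrm{Id}$ is $r$-Lipschitz. If $I\subset S$ omits at most $f$ elements, its mean gradient satisfies

$$\|\bar g_S(\theta)-\bar g_I(\theta)\|\le bD_S(\theta).\tag{12}$$

At each $\theta$, choose a set $S_\theta$ of smallest diameter $D(\theta)$, and put $m(\theta)=\bar g_{S_\theta}(\theta)-c\theta$. Comparing through $I=S_\theta\cap S_{\theta'}$ gives

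$$\|m(\theta)-m(\theta')\|\le r\|\theta-\theta'\|+b\big(D(\theta)+D(\theta')\big).$$

Since $1-(2r/L)^2\ge1/\chi$, the Cauchy–Schwarz inequality yields

$$\|m(\theta)-m(\theta')\|^2\le\frac{L^2}4\|\theta-\theta'\|^2+2\chi b^2\big(D(\theta)^2+D(\theta')^2\big).\tag{13}$$

Let $\mathcal H$ be a Hilbert space with an orthonormal family $(e_\theta)_{\theta\in\mathbb R^d}$. Define

$$\iota(\theta)=\Big(\tfrac L2\theta,\ \sqrt{2\chi}\,bD(\theta)\,e_\theta\Big)\in\mathbb R^d\oplus\mathcal H.$$

Inequality (13) says that $\iota(\theta)\mapsto m(\theta)$ is $1$-Lipschitz. By Kirszbraun's theorem, it extends to a $1$-Lipschitz map $T:\mathbb R^d\oplus\mathcal H\to\mathbb R^d$. Set

$$M(\theta)=c\theta+T\big(\tfrac L2\theta,0\big).$$

Then $\|M(\theta)-\bar g_{S_\theta}(\theta)\|\le\sqrt{2\chi}\,bD(\theta)$. For any $S$, (12) and minimality give $\|\bar g_{S_\theta}(\theta)-\bar g_S(\theta)\|\le2bD_S(\theta)$. Since $D(\theta)\le D_S(\theta)$, resilience follows.

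The map $M-c\,\mathrm{Id}$ is $\frac L2$-Lipschitz. This gives strong monotonicity with constant $c-\frac L2=\frac\mu2$, and the contraction factor $1-\gamma c+\gamma\frac L2$. Writing $\Delta$ for increments and expanding $\|\Delta M-c\Delta\theta\|^2\le c^2\|\Delta\theta\|^2$ gives $\|\Delta M\|^2\le(L+\mu)\langle\Delta M,\Delta\theta\rangle$, which is co-coercivity.

Finally, the variance decomposition gives $\|\bar g_S-\bar g_I\|^2\le\frac{|S\setminus I|}{|I|}\sigma_S^2$. So the same proof applies with $\sigma_S$ in place of $D_S$ and $b=\sqrt{f/(n-2f)}$. ∎

**Corollary 11.** *Let $d\ge N$ and $\sqrt\chi\ge32N$. Let $\lambda^\star$ be the infimum of the $\lambda$ for which all $\mu$-strongly convex, $L$-smooth losses admit a monotone $(f,\lambda)$-resilient field. Then*

$$\frac1{48}\,\frac fn\sqrt\chi\ \le\ \lambda^\star\ \le\ 3\,\frac fn\sqrt\chi.$$

**Proof.** Theorem 6(2) gives $\lambda^\star\ge\frac{\sqrt\chi}{16N}-1\ge\frac{\sqrt\chi}{32N}$, and $N\le\frac{3n}{2f}$. Theorem 10 gives the upper bound, since $\frac f{n-f}\le\frac{2f}n$ and $\sqrt\chi\ge96$. ∎

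For fixed $f/n$, Theorem 6(1) shows that the order $\sqrt\chi$ is also exact in every dimension $d\ge2$.

Theorem 6(3) is sharp when $\kappa$ has the optimal order $f/n$. For $f/n$ bounded away from $1/2$, the coordinate-wise trimmed mean attains this order (Allouah et al., 2023, Proposition 2). It commutes with translations, and it maps $r$-Lipschitz gradients to an $\frac{nr}{n-2f}$-Lipschitz field (Boudou et al., 2026, Appendix F). Applying this to $\nabla\ell_i-c\,\mathrm{Id}$ shows that it is monotone when $\frac{nr}{n-2f}\le c$, that is, when $\chi\le(n-f)/f$. By Theorem 6(3), no rule with $\kappa=O(f/n)$ stays monotone beyond $\chi=O(n/f)$ when $d\ge N$.

**Remark 12.** A resilient field need not be the gradient of any surrogate objective, even for $\chi$ arbitrarily close to $1$. Take $N$ disjoint arcs of the unit circle. Let $\psi_j$ be smooth and compactly supported, and let it depend only on the angle near the circle, with angular derivative $1$ outside arc $j$. Give group $j$ the loss $\frac12\|\theta\|^2+\varepsilon\psi_j$, for small $\varepsilon>0$. At each point of the circle, all groups but at most one agree. Every resilient field therefore has circulation $2\pi\varepsilon\ne0$.

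## 6. Relation to Earlier Work

**Monotonicity and stability.** The closest work is Boudou et al. (2026), whose question and rigidity argument are our starting point. Boudou et al. (2025) had asked whether a robust aggregation rule can preserve co-coercivity, and the later paper answered negatively for functions of the current gradients. Corollary 7 gives that answer for all rules. Theorem 10 shows that the answer changes for non-local rules under strong convexity. The assumption $d\ge2$ is needed in Theorems 1 and 6, because they prove that the trimmed mean is monotone on the line.

**Robust and multi-objective optimization.** Gaucher et al. (2026) use the second criterion of Definition 5 to treat robust aggregation as an inexact gradient oracle. Our results describe when such an oracle can also be monotone. Otsuka et al. (2026, Proposition 2) show that averaging after a fixed per-input transformation cannot be robust, which concerns one particular architecture. Hu et al. (2026) obtain convergence of multi-objective aggregation from simultaneous descent of the losses, a different property from (2).

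**Mathematical antecedents.** The sufficiency half of Theorem 1 is the operator form of the classical composition rule for convex functions. The necessity half is in the spirit of Peetre's (1959) description of local linear operators, but does not use it. The link between monotone operators and Lipschitz extension goes back to Minty (1962). Approximating maps through Lipschitz extension is also classical (Benyamini and Lindenstrauss, 2000, Chapter 2). The zigzag draws on the view of monotone fields as expansive motions of a linkage (Connelly et al., 2003).

## 7. Discussion

Three goals of non-affine aggregation turn out to have different status. Fairness reweighting is compatible with monotonicity once loss values are available. Bounded influence is compatible only through non-local information. Robustness in the sense of Definition 5 is incompatible on general convex losses, whatever information is available.

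These results have limits. Theorem 1 requires monotonicity for all smoothness constants. Fixing $L$ permits further rules, such as the projected gradient mapping. Theorem 6 concerns pointwise robustness, and does not exclude monotone methods whose error is measured against a uniform bound on heterogeneity. Theorem 10 is an existence result and gives no efficient algorithm. Finally, our bounds do not match in $f/n$ in low dimension, for $n/f\ll\chi\ll(n/f)^2$, or for the variance criterion at large $\chi$.

## Appendix A. Classical Tools

**Interpolation** (Taylor et al., 2017, Theorem 4). Finitely many triples $(x_k,p_k,v_k)$ are the points, gradients and values of a convex $\Lambda$-smooth function if and only if, for all $k,l$,

$$v_l-v_k-\langle p_k,x_l-x_k\rangle\ge\frac{\|p_k-p_l\|^2}{2\Lambda}.$$

**Extension** (Kirszbraun, 1934; Valentine, 1945). A $1$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a $1$-Lipschitz extension to the whole space.

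**Single-valuedness** (Alberti and Ambrosio, 1999). A monotone set-valued operator on a Euclidean space has at most one value at Lebesgue-almost every point.

## Appendix B. Deferred Proofs of Section 2

**Proof of Lemma 2.** We first flatten each function away from its base point. Fix a $C^\infty$ cutoff $\xi$ that equals $1$ for $\|x\|\le2$ and $0$ for $\|x\|\ge3$. Fix a convex $C^\infty$ function $\omega$ that vanishes on $[0,1]$, such that $\omega''$ is supported in $[1,5]$, $\omega''\ge1$ on $[\frac32,4]$, and $\omega'(\frac32)\ge4$. Then $\Omega(x)=\omega(\|x\|)$ is convex, has bounded gradient and Hessian, and satisfies $\nabla^2\Omega\succeq I$ for $\frac32\le\|x\|\le4$.

Let $P$ be the tangent affine function of $\varphi$ at $\theta$, and define

$$\varphi_r(x)=P(x)+\xi\Big(\frac{x-\theta}r\Big)(\varphi-P)(x)+Br^2\,\Omega\Big(\frac{x-\theta}r\Big).$$

Within distance $3r$ of $\theta$, the function $\varphi-P$ is $O(r^2)$ and its gradient is $O(r)$. We can therefore choose $B$, independently of $r$, so that the middle term has a $B$-Lipschitz gradient.

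The function $\varphi_r$ is then locally convex on each of the regions where $\|x-\theta\|$ lies in $[0,2r)$, $(\frac32r,4r)$ or $(3r,\infty)$. Hence $\varphi_r\in\mathcal C$. It has bounded gradient and equals $\varphi$ near $\theta$. Since $\Omega$ grows linearly, $\varphi_r(\theta')\to P(\theta')$ as $r\to0$.

Construct $\psi_r$ at $\theta'$ in the same way. For small $r$, the hypothesis makes $\varphi_r-\psi_r$ positive at $\theta$ and negative at $\theta'$. Let $\tau$ be convex and $C^\infty$, with $\tau(s)=|s|/2$ outside a sufficiently small interval around $0$. Consider

$$\tfrac12(\varphi_r+\psi_r)+\tau(\varphi_r-\psi_r).$$

This is a convex nondecreasing function of $(\varphi_r,\psi_r)$, so it is convex. Its gradient is Lipschitz, because both gradients are bounded and Lipschitz. It equals $\varphi$ near $\theta$ and $\psi$ near $\theta'$. ∎

**Proof of Lemma 3.** For $t\in\mathbb R^n$ and $e\ne0$, write $t\otimes e=(t_1e,\dots,t_ne)$. Suppose all $t_i>0$. Then $F(g+t\otimes e)-F(g)$ has nonnegative inner product with every $\delta$ such that $\langle e,\delta\rangle>0$, so it lies in $\mathbb R_+e$. Every $t$ is a difference of two positive vectors, so in general this increment lies in $\mathbb Re$.

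For independent $e$ and $e'$, the mixed second difference of $F$ along $t\otimes e$ and $s\otimes e'$ lies in $\mathbb Re\cap\mathbb Re'=\{0\}$. Since $d\ge2$, the shifts $s\otimes e'$ with $e'$ independent of $e$ generate $(\mathbb R^d)^n$. Thus the increment along $t\otimes e$ does not depend on $g$.

It follows that $F(g)=F(0)+\sum_iF_i(g_i)$, where each $F_i$ is additive and $F_i(e)=w_i(e)e$. For independent $e,e'$, additivity gives $w_i(e)=w_i(e+e')=w_i(e')$. Hence $w_i$ is constant. Finally, $\sum_it_iw_i\ge0$ for all positive $t$, so $w\ge0$. ∎

## Appendix C. Deferred Proof of Section 3

**Proof of Corollary 7.** For each integer $r\ge1$, take the data $(x_k,p_k,v_k)$ of (9) with $\lambda=r$. Choose $c_r>0$ so small that $c_r|v_k|$, $c_r\|p_k\|$ and $c_r/(\eta h^2)$ are at most $1$, for all vertices and groups. Let $R=N+2\ge\|x_k\|$ and $X_r=(20Rr,0)$. For each group, prescribe the point, gradient and value

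$$X_r+x_k,\qquad X_r+c_rp_k,\qquad\tfrac12\|X_r\|^2+\langle X_r,x_k\rangle+c_rv_k.$$

Within one copy, the interpolation inequalities hold with $\Lambda=1$. For different copies $r\ne s$, let $\Delta=\|X_r-X_s\|\ge20R$. The interpolation gap is at least

$$\tfrac12\Delta^2-R\Delta-2-(\Delta+2R)\ge\tfrac14\Delta^2.$$

The squared difference of the gradients is at most $(\Delta+2)^2\le2\Delta^2$. So all the inequalities hold with $\Lambda=4$.

Any finite number of copies can thus be fitted by a convex $4$-smooth function. By the Arzelà–Ascoli theorem, a subsequence of these functions converges locally uniformly, together with the gradients. The limit is convex, is $4$-smooth, and fits every copy.

An $(f,\lambda)$-resilient field is $(f,r)$-resilient for every $r\ge\lambda$. On copy $r$, apply computation (10) to $x\mapsto(M(X_r+x)-X_r)/c_r$, without the term coming from $\frac\eta2\|\theta\|^2$. The sum is negative, so $M$ is not monotone. ∎

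## References

- G. Alberti and L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.*, 1999.
- Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot and J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. *AISTATS*, 2023.
- H. Bauschke and P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.
- Y. Benyamini and J. Lindenstrauss. *Geometric Nonlinear Functional Analysis*. AMS, 2000.
- T. Boudou, B. Le Bars, N. Gupta and A. Bellet. Tight stability bounds for robust distributed learning: Byzantine failures hurt generalization more than data poisoning. arXiv:2506.18020, 2025.
- T. Boudou, B. Le Bars, N. Gupta and A. Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.
- R. Connelly, E. Demaine and G. Rote. Straightening polygonal arcs and convexifying polygonal cycles. *Discrete Comput. Geom.*, 2003.
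- S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot and J. Stephan. Byzantine machine learning made easy by resilient averaging of momentums. *ICML*, 2022.
- R. Gaucher, A. Dieuleveut and H. Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329, 2026.
- T. Hashimoto, M. Srivastava, H. Namkoong and P. Liang. Fairness without demographics in repeated loss minimization. *ICML*, 2018.
- Z. Hu, K. Ho and Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.
- M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 1934.
- T. Li, A. Beirami, M. Sanjabi and V. Smith. Tilted empirical risk minimization. *ICLR*, 2021.
- G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
- M. Mohri, G. Sivek and A. T. Suresh. Agnostic federated learning. *ICML*, 2019.
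- K. Otsuka, M. Meyer, Y. Takezawa, M. Yamada and A. Koloskova. Robustifying asynchronous SGD via soft throttling. arXiv:2609.39357, 2026.
- J. Peetre. Une caractérisation abstraite des opérateurs différentiels. *Math. Scand.*, 1959.
- A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.
- F. Valentine. A Lipschitz condition preserving extension for a vector function. *Amer. J. Math.*, 1945.
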